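# On the Convergence of Multiclass Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling, the standard heuristic of active learning, trains a classifier on the labels that the classifier itself requests. With two classes, it is known to descend an implicit loss. With three or more classes and noisy labels, it has been open whether it converges at all. We settle this question for softmax regression. To each query rule we attach an explicit sensitivity $L_U$. If $L_U<1$, the online algorithm converges on every bounded, nonseparable distribution. If $L_U>1$, there is a finite distribution on which it converges with probability zero, from every initialization. Refitting the model after each query fails on the same distribution. This distribution follows the softmax model exactly, except for an arbitrarily small error at one input. Entropy, least confidence and margin sampling all have $L_U=\infty$, as does every admissible rule that distinguishes a two-way tie from a certain prediction.

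## 1. Introduction

Uncertainty sampling goes back to Lewis and Gale (1994). The learner requests labels preferentially where its current prediction is uncertain, and trains on the answers. We call the map from a prediction to the probability of a request the *query rule*. The usual rules are based on entropy, least confidence or the margin between the two leading classes (Settles, 2009).

Much of the theory concerns two classes. Mussmann and Liang (2018) interpret the algorithm as preconditioned stochastic gradient descent on a smoothed zero-one loss. Liu and Li (2023) show that it descends an *equivalent loss* whenever its update field is conservative, as it is for a binary linear model. Raj and Bach (2022) give guarantees with any number of classes, but for separable or low-noise data. To our knowledge, it has remained open *whether multiclass uncertainty sampling converges under general label noise, and for which query rules*.

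| | Setting | Conclusion |
|---|---|---|
| Mussmann and Liang | two classes | expected descent of a smoothed zero-one loss |
| Raj and Bach | separable or low-noise data | error bounds for a specific rule |
| Liu and Li | conservative update field | descent of an equivalent loss |
| This paper | three or more classes, general noise | threshold for convergence, with counterexamples above it |

*Table 1. Comparison with earlier analyses.*

Our approach comes from reinforcement learning. Linear SARSA also selects its own training data, and it can *chatter*: its weights oscillate forever in a bounded region (Gordon, 1996). Zhang, Tachet des Combes and Laroche (2023) analyze it by freezing the sampling rule at the current weights. The frozen problem has a unique solution, and the iterates chase that solution as it moves. This yields convergence to a region.

We apply the same idea to active learning, in both directions. It first shows that uncertainty sampling with a positive minimum query probability converges to a region. We then design data for which the moving solution has exactly one fixed point, and that point is unstable. This is possible precisely when the sensitivity of the query rule exceeds one.

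## 2. Background

There are $K$ classes. Let $E=\{z\in\mathbb R^K:\sum_k z_k=0\}$. Weight matrices have their columns in $E$ and carry the Frobenius inner product. We write $e_k$ for coordinate vectors. The softmax map and its derivative are
$$p_k(z)=\frac{e^{z_k}}{\sum_j e^{z_j}},\qquad \Sigma(z)=\operatorname{diag}p(z)-p(z)p(z)^\top .$$
The matrix $\Sigma(z)$ is positive definite on $E$.

The pairs $(X_t,Y_t)\in\mathbb R^d\times\{1,\dots,K\}$ are i.i.d., and $\eta(x)$ is the distribution of $Y$ given $X=x$. A query rule is a function $u$ from the probability simplex to $[0,1]$. We set $U(z)=u(p(z))$.

At time $t$, the learner sees $X_t$, draws $Q_t\sim\operatorname{Bernoulli}(U(W_tX_t))$, and receives $Y_t$ if $Q_t=1$. We consider two ways to train.

- **Online:** $W_{t+1}=W_t+\alpha_tQ_t\,(e_{Y_t}-p(W_tX_t))X_t^\top$.
- **Refit:** $W_{t+1}$ minimizes $-\sum_{i\le t}Q_i\log p_{Y_i}(WX_i)$. If there is no unique minimizer, $W_{t+1}=W_t$.

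The mean online update is
$$g(W)=\mathbb E\big[F(WX,\eta(X))X^\top\big],\qquad F(z,\eta)=U(z)(\eta-p(z)).$$
An *equilibrium* is a zero of $g$. The excess cross-entropy under passive sampling is
$$\mathcal E(W)=\mathbb E\,\mathrm{KL}(\eta(X)\,\|\,p(WX)).$$

**Assumption 2.1** (Bounded, nonseparable data). We have $\|X\|\le x_{\max}$, and $\mathcal E(W)\to\infty$ as $\|W\|\to\infty$.

Under this assumption, $\mathcal E$ is strictly convex and has a unique minimizer $W^\circ$. The assumption holds if $X$ has finite support spanning $\mathbb R^d$ and every $\eta(x)$ has positive entries.

**Assumption 2.2** (Learning rates). We have $\alpha_t=c_\alpha/(t+t_0)^{\beta}$, where $c_\alpha,t_0>0$ and $\beta\in(1/2,1]$.

## 3. Cross-Entropy Minimization with Changing Weights

Freeze the query rule at a weight matrix $\theta$. The learner then faces the convex problem
$$\mathcal E_\theta(W)=\mathbb E\big[U(\theta X)\,\mathrm{KL}(\eta(X)\,\|\,p(WX))\big],\qquad W^*_\theta=\arg\min_W\mathcal E_\theta(W).$$
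We call $W^*_\theta$ the *target*. Since $g(W)=-\nabla\mathcal E_\theta(W)$ at $\theta=W$, the equilibria are the fixed points of $\theta\mapsto W^*_\theta$.

Our first result needs no continuity of the rule.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $U$ be measurable with $U\ge\epsilon>0$. Define*
$$\kappa=\mathcal E(W^\circ),\qquad r=\max\{\|W-W^\circ\|:\mathcal E(W)\le\kappa/\epsilon\}.$$
*Every target is within distance $r$ of $W^\circ$. The online iterates satisfy $\limsup_t\|W_t-W^\circ\|\le r$ almost surely.*

The proof is in Section A.1. If the softmax model is exactly correct, then $r=0$ and the iterates converge.

For finite data, we also need a bound that is independent of the sampling weights. A *triple* $(z,\xi,\eta)$ consists of an offset $z\in E$, a feature $\xi\in\mathbb R^m$ and a probability vector $\eta$ with positive entries. It is *calibrated* if $\eta=p(z)$.

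**Lemma 3.2.** *Fix finitely many triples whose features span $\mathbb R^m$. There is a radius with the following property. Add any finite number of calibrated triples whose features are positive multiples of coordinate vectors. Give all triples arbitrary weights $\nu_l>0$. Then every solution $V$ of*
$$\sum_l\nu_l\big(\eta_l-p(z_l+V\xi_l)\big)\xi_l^\top=0\tag{1}$$
*has norm at most that radius.*

The proof is in Section A.2. With zero offsets, the lemma bounds all targets independently of the probabilities of the inputs.

## 4. Uncertainty Sampling with Three or More Classes

From now on, $K\ge3$.

**Assumption 4.1** (Admissible rule). The function $u$ is continuous on the simplex and positive except possibly at its vertices. The function $U$ is locally Lipschitz, and is $C^2$ on an open set $\mathcal O\subseteq E$ of full measure.

Write $p_{(1)}\ge p_{(2)}$ for the two largest probabilities. The entropy, least confidence, margin and inverse score gap rules are all admissible:
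$$\frac{-\sum_kp_k\log p_k}{\log K},\qquad 1-p_{(1)},\qquad 1-p_{(1)}+p_{(2)},\qquad \frac1{1+c\log(p_{(1)}/p_{(2)})},\tag{2}$$
where $c>0$.

Let $b(z)=\nabla\log U(z)$. We define the *sensitivity* of the rule by
$$L_U=\sup_{z\in\mathcal O}\ \max_y\ \sup_{0\ne v\in E}\frac{\langle e_y-p(z),v\rangle\,\langle b(z),v\rangle}{v^\top\Sigma(z)v}.\tag{3}$$
It compares the feedback through the query probability with the curvature of the frozen loss. Section B.1 derives the closed form
$$L_U=\frac12\sup_{z\in\mathcal O}\max_y\left\{\frac{b_y}{p_y}+\sqrt{\Big(\frac1{p_y}-1\Big)\sum_k\frac{b_k^2}{p_k}}\right\}.\tag{4}$$

**Theorem 4.2.** *Let Assumption 4.1 hold.*

**(i)** *Suppose that $L_U<1$, or that $L_U=1$ and $U$ is $C^1$. Under Assumptions 2.1 and 2.2, the online iterates converge almost surely to an equilibrium, in every dimension and from every $W_0$.*

**(ii)** *Suppose that $L_U>1$. For every $\tau>0$, there is a distribution with finitely many inputs in $\mathbb R^{3K-2}$ that satisfies Assumption 2.1 and has the following properties.*

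- *(a) For some $W^\dagger$, we have $\eta(x)=p(W^\dagger x)$ at every input but one. At that input, $\|\eta(x)-p(W^\dagger x)\|_1\le\tau$.*
- *(b) For every $W_0$ and all learning rates in Assumption 2.2, the online iterates converge with probability zero. So do the refit iterates.*
- *(c) If $\inf U>0$, both sequences are almost surely bounded. For the online iterates, there is almost surely a nonempty open subset of $\mathbb R^{3K-2}$ on which the predicted class changes infinitely often.*

In particular, an admissible $C^2$ rule makes the online algorithm converge on all bounded, nonseparable data if and only if $L_U\le1$.

The proof is in Sections B.2 and B.3. The distribution in (ii) has three kinds of inputs. *Probes* produce an unstable rotation. *Walls* remove every equilibrium except the center of that rotation. *Anchors* hold the scores of the other inputs at prescribed offsets.

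The condition $L_U\le1$ is very restrictive.

**Proposition 4.3.** *Let Assumption 4.1 hold. If $L_U<\infty$, then $u$ is constant on the boundary of the simplex. If $L_U\le1$, then*
$$\frac{\sup U}{\inf U}\le\exp\left(\frac{2\pi\sqrt K}{K-1-\sqrt K}\right)=1+O(K^{-1/2}).$$

The proof is in Section B.1. Its first assertion gives the following consequence.

**Corollary 4.4.** *The conclusions of Theorem 4.2(ii) hold for every admissible rule with*
$$u(\tfrac12,\tfrac12,0,\dots,0)\ne u(1,0,\dots,0).$$
*This includes each rule in (2) and each mixture $\epsilon+(1-\epsilon)u$ of such a rule with $0<\epsilon<1$.*

**Significance of Theorem 4.2.** With two classes, the mean update is a gradient for every rule. With three, all the standard rules can fail to converge, despite a convex loss and decaying learning rates. Neither refitting nor mixing in random queries repairs them. With random queries mixed in, Theorem 3.1 gives online convergence under an exactly correct model. Part (a) shows that this guarantee has no distribution-free tolerance for model error.

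Nonconstant convergent rules do exist. For $u(p)=\exp(c(\prod_kp_k-1))$ with $c>0$, formula (4) gives $L_U\le c(1+\sqrt K)/2$. By Proposition 4.3, however, all convergent rules approach uniform subsampling as $K$ grows.

**Limitations of Theorem 4.2.** The counterexample is ill-conditioned and depends on the rule. We do not claim that it is typical, and we give no lower bound on the loss of accuracy. Smooth thresholds of any steepness are admissible, but hard thresholds and rank-based selection from a pool are not. Finally, part (i) covers neither refitting nor nonsmooth rules with $L_U$ exactly one.

## 5. Related Work

**Comparison with Liu and Li (2023).** Their equivalent loss is the closest work to ours. It exists when the update field is conservative. Failure of that condition does not decide convergence: the nonconstant rules in Theorem 4.2(i) have nonsymmetric Jacobians and still converge. Our contribution is the threshold between convergence and nonconvergence, with a counterexample for every admissible rule above it.

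**Comparison with Zhang et al. (2023).** The moving target and convergence to a region are taken from their analysis of SARSA. Their condition on the sensitivity of the target is sufficient. Here the data can be chosen to shape the derivative of the target, which gives a matching necessary condition.

Raj and Bach (2022) use an inverse score gap rule with a hinge-type loss. Haimovich et al. (2024) prove further rates for loss-based and uncertainty-based sampling, in particular for separable data. Sampling bias is known to lead active learners to poor classifiers (Dasgupta and Hsu, 2008). Importance weighting removes that bias (Beygelzimer et al., 2009), and our counterexample concerns unweighted training only. Retraining can also fail in performative prediction (Perdomo et al., 2020). There the dependence of the data on the model can be chosen freely, whereas here it is fixed by the query rule.

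Lemma 3.2 is a softmax analogue of the weight-independent bounds for least squares of Stewart (1989) and Todd (1990). Theorem 4.2(i) uses monotone fields, as Juditsky and Nemirovski (2019) do for generalized linear models, and ends with the argument of Opial (1967). Avoidance of unstable equilibria is due to Pemantle (1990).

## 6. Conclusion

For softmax regression with at least three classes, one number attached to a smooth query rule decides whether online uncertainty sampling always converges. None of the standard rules meets the criterion. It remains to determine how much accuracy the oscillation can cost on well-conditioned data, and whether rank-based selection behaves in the same way.

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Beygelzimer, A., Dasgupta, S., and Langford, J. (2009). Importance weighted active learning. *ICML*.

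Dasgupta, S., and Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.

Gordon, G. (1996). Chattering in SARSA(λ). CMU technical report.

Haimovich, D., Karamshuk, D., Linder, F., Tax, N., and Vojnović, M. (2024). On the convergence of loss and uncertainty-based active learning algorithms. arXiv:2312.13927.

Juditsky, A., and Nemirovski, A. (2019). Signal recovery by stochastic optimization. *Automation and Remote Control*.

Lewis, D., and Gale, W. (1994). A sequential algorithm for training text classifiers. *SIGIR*.

Liu, S., and Li, X. (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.

Mussmann, S., and Liang, P. (2018). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*.

Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the AMS*.

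Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.

Raj, A., and Bach, F. (2022). Convergence of uncertainty sampling for active learning. *ICML*.

Robbins, H., and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.

Settles, B. (2009). Active learning literature survey. University of Wisconsin–Madison.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*.

Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*.

Zhang, S., Tachet des Combes, R., and Laroche, R. (2023). On the convergence of SARSA with linear function approximation. *ICML*. arXiv:2202.06828.

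## A. Proofs of Section 3

### A.1. Proof of Theorem 3.1

The bound on the targets follows from
$$\epsilon\,\mathcal E(W^*_\theta)\le\mathcal E_\theta(W^*_\theta)\le\mathcal E_\theta(W^\circ)\le\kappa.$$
Convexity of the frozen problem gives
$$\langle g(W),W-W^\circ\rangle\le\mathcal E_W(W^\circ)-\mathcal E_W(W)\le\kappa-\epsilon\,\mathcal E(W).\tag{5}$$

Let $M(W)=\frac12(\|W-W^\circ\|-r)_+^2$. Its gradient is 1-Lipschitz, and each step has squared norm at most $2\alpha_t^2x_{\max}^2$. Hence
$$\mathbb E[M(W_{t+1})\mid\mathcal F_t]\le M(W_t)-\alpha_t\psi(W_t)+\alpha_t^2x_{\max}^2.$$
Here $\mathcal F_t$ is the history before time $t$. The function $\psi$ vanishes on the ball of radius $r$ about $W^\circ$, and outside it
$$\psi(W)=\Big(1-\frac r{\|W-W^\circ\|}\Big)\big(\epsilon\,\mathcal E(W)-\kappa\big)>0.$$
By Lemma C.1, $M(W_t)$ converges and $\sum_t\alpha_t\psi(W_t)<\infty$. For each $c>0$, $\psi$ is bounded away from zero on $\{M\ge c\}$. Since $\sum_t\alpha_t=\infty$, the limit is zero. ∎

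### A.2. Proof of Lemma 3.2

Suppose that there are solutions $V_n$ with $\|V_n\|\to\infty$. The weights and added triples may depend on $n$. Pass to a subsequence with $V_n/\|V_n\|\to\bar V$, and take the inner product of (1) with $\bar V$.

An original triple with $\bar V\xi_l=0$ contributes zero. If $\bar V\xi_l\ne0$, then $p(z_l+V_n\xi_l)$ concentrates on the largest coordinates of $\bar V\xi_l$. Therefore
$$\langle\eta_l-p(z_l+V_n\xi_l),\bar V\xi_l\rangle\to\langle\eta_l,\bar V\xi_l\rangle-\max_k(\bar V\xi_l)_k<0.$$
At least one such triple exists, because the features span.

For large $n$, $\bar V_{ji}>\bar V_{ki}$ implies $(V_n)_{ji}>(V_n)_{ki}$ for all $i,j,k$. Consider an added triple $(z,\lambda e_i,p(z))$, and put $v=\lambda V_ne_i$. The vectors $e^v$ and $\bar Ve_i$ are similarly ordered, so
$$\langle p(z)-p(z+v),\bar Ve_i\rangle=-\frac{\operatorname{Cov}_{k\sim p(z)}(e^{v_k},\bar V_{ki})}{\mathbb E_{k\sim p(z)}e^{v_k}}\le0.$$
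The total is strictly negative for large $n$, which contradicts (1). ∎

## B. Proofs of Section 4

On $\mathcal O$, the derivative of $F$ in $z$ is
$$J(z,\eta)=-U(z)\Sigma(z)+(\eta-p(z))\nabla U(z)^\top.$$
If $L_U<\infty$, integrating (3) along a segment gives
$$\langle F(z+v,e_y)-F(z,e_y),v\rangle\le(L_U-1)\int_0^1U(z+sv)\,v^\top\Sigma(z+sv)v\,ds.\tag{6}$$
Indeed, for fixed $v$ and almost every $z$, almost every point of the segment lies in $\mathcal O$. Continuity extends the inequality to all $z$.

### B.1. Proof of (4) and Proposition 4.3

The inner product on $E$ dual to $v^\top\Sigma v$ is $\langle a,b\rangle_*=\sum_ka_kb_k/p_k$. In dimension at least two,
$$\max_{v^\top\Sigma v=1}\langle a,v\rangle\langle b,v\rangle=\tfrac12\big(\langle a,b\rangle_*+\|a\|_*\|b\|_*\big).$$
For $a=e_y-p$, we have $\langle a,b\rangle_*=b_y/p_y$ and $\|a\|_*^2=1/p_y-1$. This proves (4).

Suppose that $L_U<\infty$. Replacing $u$ by $u^c$ multiplies $L_U$ by $c$, so we may assume $L_U\le1$. Adding a constant to all scores does not affect (6). For $a,a'\in\mathbb R^{K-1}$, apply (6) with $y=K$, $z=(a',-2T)$ and $z+v=(a,-T)$. Dividing by $T$ and letting $T\to\infty$ gives
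$$u(p(a),0)\le u(p(a'),0).$$
Exchanging $a$ and $a'$ and using continuity, we find that $u$ is constant on this facet. The same holds for each facet. Any two facets share a vertex because $K\ge3$, so the constants agree.

Now let $L_U\le1$ and $\sigma=\|b\|_*$. By (4),
$$\frac{b_y}{\sqrt{p_y}}+\sigma\sqrt{1-p_y}\le2\sqrt{p_y}.$$
Sum over $y$. Cauchy–Schwarz and $\sum_y\sqrt{1-p_y}\ge K-1$ give
$$\sigma\,(K-1-\sqrt K)\le2\sqrt K.$$
This bounds the gradient of the locally Lipschitz function $\log U$ almost everywhere in the Fisher metric $\Sigma$. The map $p\mapsto2\sqrt p$ identifies that metric with the positive orthant of a sphere of radius two. The orthant is geodesically convex and has diameter $\pi$, which proves the bound. ∎

### B.2. Proof of Theorem 4.2(i)

Proposition 4.3 gives $\inf U>0$. By (5), $g$ points inward on a large sphere, so Brouwer's theorem gives an equilibrium. By (6), every equilibrium $W_*$ satisfies $\langle g(W),W-W_*\rangle\le0$ for all $W$.

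Lemma C.1 then shows that $\|W_t-W_*\|$ converges almost surely. Using a countable dense set of equilibria, we obtain this for all equilibria simultaneously. It now suffices to show that the limit points of $W_t$ are equilibria.

Fix an equilibrium $W_*$. By Lemma C.2, each limit point lies on an orbit $W(s)$ of $\dot W=g(W)$ inside the limit set. Thus $\Delta(s)=W(s)-W_*$ has constant norm. Differentiating and using (6), we obtain, for each $s$,
$$\langle F(W_*X+\Delta X,e_Y)-F(W_*X,e_Y),\Delta X\rangle=0\quad\text{almost surely}.\tag{7}$$
If $L_U<1$, then (6) forces $\Delta X=0$, and so $g(W(s))=0$.

Suppose instead that $L_U=1$ and $U$ is $C^1$. Let $N(x,y)$ be the null space of the negative semidefinite form $v\mapsto v^\top J(W_*x,e_y)v$. The form is negative definite on the orthogonal complement of $\nabla U(W_*x)$, so $\dim N(x,y)\le1$.

The expression in (7) is the integral of a continuous nonpositive function along a segment. Hence $\Delta(s)$ belongs to the linear space
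$$\mathcal N=\{\Delta':\Delta'X\in N(X,Y)\text{ almost surely}\}.$$
Its derivative $g(W(s))$ belongs to $\mathcal N$ as well.

For any $\Delta'\in\mathcal N$, almost surely either $\Delta X=0$ or $\Delta'X$ is a multiple of $\Delta X$. By (7), $\langle g(W(s)),\Delta'\rangle=0$. Taking $\Delta'=g(W(s))$ completes the proof. ∎

### B.3. Proof of Theorem 4.2(ii)

**Step 1: an expanding, nonsymmetric Jacobian.** Since $L_U>1$, there are $z\in\mathcal O$, $y$ and $v$ with $v^\top J(z,e_y)v>0$. Necessarily $\nabla U(z)\ne0$.

Since $\dim E\ge2$, we can choose a positive probability vector $\eta_b$ near $e_y$ such that $\eta_b-p(z)$ and $\nabla U(z)$ are linearly independent. On a bounded open set $\mathcal G\subset\mathcal O$ containing $z$, the operator $J(\cdot,\eta_b)$ is then nonsymmetric and satisfies $v^\top Jv>0$.

Let $z^\dagger\in E$ satisfy $p(z^\dagger)=\eta_b$. Choose $s\in(0,1)$ so small that
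$$\|p(sz')-p(sz^\dagger)\|_1\le\tau\quad\text{for all }z'\in\mathcal G.\tag{8}$$
Choose $z_b\in\mathcal G$ with $sz_b\in\mathcal O$. We call a triple of the form $(z_b,\xi,\eta_b)$ *biased*.

**Step 2: probes and walls.** Let $m=2(K-1)$. A *design* is a finite list of triples with features in $\mathbb R^m$, offsets in $\mathcal O$ and weights $c_l>0$, each either calibrated or biased. For $K\times m$ weight matrices $V$, define its field, linearization and frozen Hessian by
$$\Gamma(V)=\sum_lc_lF(z_l+V\xi_l,\eta_l)\xi_l^\top,$$
$$\mathcal LV=\sum_lc_lJ(z_l,\eta_l)V\xi_l\xi_l^\top,\qquad \mathcal HV=\sum_lc_lU(z_l)\Sigma(z_l)V\xi_l\xi_l^\top.$$
If $\mathcal L$ is invertible, the features span $\mathbb R^m$ and $\mathcal H$ is positive definite.

Call an operator *unstable* if it has an eigenvalue with positive real part. This property is open and is preserved by inversion.

**Lemma B.1** (Rotation). *For every $\omega>0$, there is a design such that*
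$$\langle V,\mathcal LV\rangle\le2\|V\|^2\quad\text{and}\quad\|\mathcal LV\|\ge\omega\|V\|\quad\text{for all }V,$$
*and both $\mathcal L$ and $\mathcal H^{-1}\mathcal L$ are unstable.*

**Lemma B.2** (Unique zero). *There is a design whose field vanishes exactly at $V=0$, whose $\mathcal L$ is invertible, and for which both $\mathcal L$ and $\mathcal H^{-1}\mathcal L$ are unstable.*

The proofs are in Sections D.1 and D.2. Fix the design of Lemma B.2.

**Step 3: anchors.** Put $\bar z_1=sz_b$, and choose a basis $\bar z_2,\dots,\bar z_K$ of $E$ inside $\mathcal O$. Let $\bar Z$ have these columns. We encode each offset as $z_l=\bar Za_l$. For a biased triple, take $a_l=e_1/s$. For a calibrated triple, take the unique solution with first coordinate zero.

Write inputs as $(a,\xi)\in\mathbb R^K\times\mathbb R^m=\mathbb R^{3K-2}$ and weights as $W=(Z,V)$. For $\delta>0$, normalize the following masses to obtain a distribution.

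| Input | Label distribution | Mass |
|---|---|---|
| $(e_j,0)$, for $j=1,\dots,K$ | $p(\bar z_j)$ | $1$ |
| $(a_l,\xi_l)$, for each triple | $\eta_l$ | $\delta c_l$ |

The inputs span and all label probabilities are positive, so Assumption 2.1 holds.

Obtain $W^\dagger$ from $(\bar Z,0)$ by replacing its first column with $sz^\dagger$. It reproduces the label distribution at every input except $(e_1,0)$, where (8) applies. This proves (a).

**Step 4: the only equilibrium is unstable.** Up to a positive normalizing factor,
$$g(Z,V)=\big(A(Z)+\delta C(Z,V),\ \delta\,\widetilde\Gamma(Z,V)\big).$$
Here $C$ and $\widetilde\Gamma$ are bounded, continuous and independent of $\delta$, with $\widetilde\Gamma(\bar Z,V)=\Gamma(V)$. The $j$th column of $A(Z)$ is $U(Z_j)(p(\bar z_j)-p(Z_j))$.

The equilibria are the zeros of $\Phi_\delta=(A+\delta C,\widetilde\Gamma)$. By Lemma 3.2, applied to the inputs with zero offsets, they lie in a ball independent of $\delta$. As $\delta\to0$, they therefore approach the only zero of $\Phi_0$, which is $(\bar Z,0)$.

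At this point all scores lie in $\mathcal O$, so $\Phi_\delta$ is $C^2$ nearby. Moreover,
$$D\Phi_0(\bar Z,0)=\begin{pmatrix}-\mathcal H_A&0\\ *&\mathcal L\end{pmatrix},$$
where $\mathcal H_A$ is the positive definite frozen Hessian of the anchors. By the implicit function theorem, there is exactly one equilibrium $W_*$ for small $\delta$, and $g$ is $C^2$ near it.

Omitting the normalizing factor, we have $Dg=\operatorname{diag}(I,\delta I)D\Phi_\delta$. Hence
$$\delta\,Dg(W_*)^{-1}\to\operatorname{diag}(0,\mathcal L^{-1}).$$
Thus $Dg(W_*)$ is unstable for small $\delta$.

Let $\mathcal H_*$ be the Hessian of $\mathcal E_\theta$ at $W=\theta=W_*$. It equals $\operatorname{diag}(I,\delta I)$ times a matrix whose limit is block lower triangular, with diagonal blocks $\mathcal H_A$ and $\mathcal H$. Consequently,
$$\mathcal H_*^{-1}Dg(W_*)\to\begin{pmatrix}-I&0\\ *&\mathcal H^{-1}\mathcal L\end{pmatrix}.$$
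Differentiating $\nabla\mathcal E_\theta(W^*_\theta)=0$ gives
$$D_\theta W^*_\theta\big|_{\theta=W_*}=I+\mathcal H_*^{-1}Dg(W_*).\tag{9}$$
For small $\delta$, the derivative of the target therefore has an eigenvalue with real part greater than one.

**Step 5: the online iterates.** Write the update as $W_{t+1}=W_t+\alpha_t(g(W_t)+\zeta_t)$. The $\zeta_t$ are bounded martingale differences, so $\sum_t\alpha_t\zeta_t$ converges almost surely. Since $g$ is continuous and $\sum_t\alpha_t=\infty$, any limit of $W_t$ must be the equilibrium $W_*$.

At $W_*$, the noise takes each value $(e_y-p(W_*x))x^\top$ with positive probability. These values span the weight space. Thus, for every unit direction $\Delta$,
$$\mathbb E\langle\zeta_t,\Delta\rangle_+=\tfrac12\mathbb E|\langle\zeta_t,\Delta\rangle|>0.$$
By continuity and compactness, the lower bound is uniform over directions and over weights near $W_*$. Lemma C.3 excludes convergence to $W_*$.

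**Step 6: the refit iterates.** Let $\nu_t(x,y)$ be the number of queried occurrences of $(x,y)$ in the first $t$ steps, divided by $t$. For a vector $\nu$ with positive entries, the weighted cross-entropy has a unique minimizer $\widehat W(\nu)$, which is smooth in $\nu$. Define
$$\phi(W)(x,y)=\Pr(X=x,Y=y)\,U(Wx).$$
Then $\widehat W(\phi(\theta))=W^*_\theta$.

If $W_t\to W_\infty$, the martingale law of large numbers gives $\nu_t\to\phi(W_\infty)$, which has positive entries. Thus $W_\infty$ is a fixed point of the target. It follows that $W_\infty=W_*$ and $\nu_t\to\nu_*=\phi(W_*)$.

Near $\nu_*$,
$$\nu_{t+1}=\nu_t+\frac1{t+1}\big(\phi(\widehat W(\nu_t))-\nu_t+\zeta_t'\big),$$
where $\zeta'_t$ is the centered version of $Q_te_{(X_t,Y_t)}$. The products $D\phi\,D\widehat W$ and $D\widehat W\,D\phi$ have the same nonzero eigenvalues. By (9), the drift has an unstable derivative at $\nu_*$.

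The vector $Q_te_{(X_t,Y_t)}$ equals each coordinate vector with positive probability. It also equals zero with positive probability. Otherwise $U$ would attain its maximum at every score $W_*x$, and the derivative in (9) would vanish. Its values therefore span affinely, which gives the noise condition of Lemma C.3 as in Step 5. This proves (b).

**Step 7: chattering.** Suppose that $U\ge\epsilon>0$. The online iterates are bounded by Theorem 3.1. For refitting, $\liminf_t\nu_t(x,y)\ge\epsilon\Pr(X=x,Y=y)$, so $\widehat W(\nu_t)$ is bounded.

Let $\Lambda$ be the limit set of the online iterates, which is compact and invariant by Lemma C.2. At a point of $\Lambda$ maximizing $\|Z-\bar Z\|$, invariance gives $\langle A+\delta C,Z-\bar Z\rangle=0$. Unless $Z=\bar Z$, this implies
$$\frac{\sum_j\langle p(Z_j)-p(\bar z_j),Z_j-\bar z_j\rangle}{\|Z-\bar Z\|}\le\frac{\delta\sup\|C\|}{\epsilon}.$$
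The left side is positive, continuous and nondecreasing along rays from $\bar Z$. So for small $\delta$, $Z$ is close to $\bar Z$ throughout $\Lambda$, and every matrix in $\Lambda$ has rank $K-1$.

If $\Lambda$ lay in a line, its extreme points would be equilibria by invariance. This would give $\Lambda=\{W_*\}$, which has probability zero. Hence $\Lambda$ almost surely contains nonproportional matrices $W$ and $W'$.

Suppose their predicted classes agreed wherever both are unique. Since $W$ maps onto $E$, every two classes $j,k$ share a facet of its decision boundary. Their $W'$-scores must also tie on that facet. Thus
$$W'^\top(e_j-e_k)=c_{jk}\,W^\top(e_j-e_k)$$
for some scalar $c_{jk}$. The identity $(e_j-e_k)+(e_k-e_l)=e_j-e_l$ and linear independence force all these scalars to be equal, a contradiction.

The two predictions therefore differ on a nonempty open set where both are unique. Both matrices are limit points, which proves (c). ∎

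## C. Technical Lemmas

We use three published results.

**Lemma C.1** (Robbins and Siegmund, 1971). *Let $M_t,a_t\ge0$ be adapted, and let $b_t\ge0$ be deterministic and summable. If $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t-a_t+b_t$, then almost surely $M_t$ converges and $\sum_ta_t<\infty$.*

The other two concern a recursion $w_{t+1}=w_t+\alpha_t(f(w_t)+\zeta_t)$ in a Euclidean space. The learning rates satisfy Assumption 2.2, and the $\zeta_t$ are bounded martingale differences.

**Lemma C.2** (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7). *Let $f$ be bounded and locally Lipschitz, and let the iterates be almost surely bounded. Then almost surely their limit set is nonempty and compact, and each of its points lies on a complete orbit of $\dot w=f(w)$ contained in it.*

**Lemma C.3** (Pemantle, 1990, Theorem 1, in local form). *Let $f(w_*)=0$, let $f$ be $C^2$ near $w_*$, and let $Df(w_*)$ have an eigenvalue with positive real part. Suppose that whenever $w_t$ is in a fixed neighborhood of $w_*$, the recursion holds and $\mathbb E[\langle\zeta_t,v\rangle_+\mid\mathcal F_t]\ge c>0$ for all unit vectors $v$. Then $\Pr(w_t\to w_*)=0$.*

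## D. Proofs of Auxiliary Lemmas

### D.1. Proof of Lemma B.1

Identify $\mathbb R^m$ isometrically with $E\times E$. Write $\xi=(\xi',\xi'')$ and $V\xi=V'\xi'+V''\xi''$, where $V',V''$ are operators on $E$. We create a rotation on the plane
$$P=\{(t_1I,t_2I):t_1,t_2\in\mathbb R\}$$
and damp all other directions.

*The rotation.* Let $\Xi$ have columns $\xi',\xi''$. In the natural orthonormal basis of $P$, a triple of weight $c$ contributes $c\,\Xi^\top J\Xi/(K-1)$ to the compression of $\mathcal L$ to $P$.

Take $\Xi=vq^\top$, where $v$ is the direction from Step 1 and $q\in\mathbb R^2$. A biased triple gives a positive multiple of $qq^\top$, and a calibrated triple gives a negative multiple. Every symmetric $2\times2$ matrix is therefore attainable.

Since $J(z_b,\eta_b)$ is nonsymmetric, some $\Xi$ gives a nonzero skew part. Swapping its columns reverses the sign. Hence there is a design with operators $\mathcal L_1,\mathcal H_1$ such that the compression of $\mathcal L_1$ is
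$$\Omega=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}.$$

The compression $H_P$ of $\mathcal H_1$ is positive definite. Indeed, a null vector $q$ would satisfy $\Xi_lq=0$ for every triple, and hence $\Omega q=0$. Every eigenvalue $\lambda$ of $\Omega^{-1}H_P$ has positive real part, because an eigenvector satisfies $q^*H_Pq=\lambda\,q^*\Omega q$ and $\operatorname{Re}q^*\Omega q=\|q\|^2$.

*The damping.* For $j<k$, put $r_{jk}=e_j-e_k$. Let $\mathcal B_{jk}$ be an orthonormal basis of $\{\xi:\xi',\xi''\perp r_{jk}\}$. Define the positive semidefinite operator
$$\mathcal DV=\sum_{j<k}\ \sum_{\xi\in\mathcal B_{jk}}r_{jk}r_{jk}^\top V\xi\xi^\top.$$
We have $\mathcal DV=0$ exactly when each $r_{jk}$ is an eigenvector of both $V'^\top$ and $V''^\top$. Since $r_{jk}+r_{kl}=r_{jl}$, the eigenvalues of each operator must all agree. Thus $\ker\mathcal D=P$.

*Combining them.* Put $\mathcal L=\mathcal L_1-M\mathcal D$ and $\mathcal H=\mathcal H_1+M\mathcal D$, and let $M\to\infty$. The largest eigenvalue of the symmetric part of $\mathcal L$ tends to one, because its unit eigenvectors approach $P$. Block inversion on $P\oplus P^\perp$ gives
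$$\mathcal L^{-1}\to\begin{pmatrix}\Omega^{-1}&0\\0&0\end{pmatrix},\qquad
\mathcal L^{-1}\mathcal H=\mathcal L^{-1}(\mathcal L_1+\mathcal H_1)-I\to\begin{pmatrix}\Omega^{-1}H_P&*\\0&-I\end{pmatrix}.$$
Both limits are unstable, and $\|\Omega^{-1}\|_{\rm op}<1/\omega$. For large $M$, all the required properties therefore hold with strict inequalities.

It remains to realize $M\mathcal D$ approximately by triples. As $p(z)\to(e_j+e_k)/2$, we have $4\Sigma(z)\to r_{jk}r_{jk}^\top$. Choose such a $z\in\mathcal O$, and add the calibrated triples $(z,\xi,p(z))$ for $\xi\in\mathcal B_{jk}$, each with weight $4M/U(z)$. Doing this for every pair approximates both operators as closely as needed. ∎

### D.2. Proof of Lemma B.2

Define the norm $\rho(V)=\max_{i,j,k}(V_{ji}-V_{ki})$. Since the columns of $V$ sum to zero,
$$\rho(V)/\sqrt2\le\|V\|\le\sqrt{Km}\,\rho(V).$$
Take the design of Lemma B.1 with $\omega=12\sqrt{Km}+3$.

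*Probes.* Replace each triple $(z_l,\xi_l,\eta_l)$ by the pair $(z_l,\pm h\xi_l,\eta_l)$, each with weight $c_l/(2h^2)$. This leaves $\mathcal L$ and $\mathcal H$ unchanged. The resulting field $G$ satisfies $G(0)=0$, and $DG\to\mathcal L$ uniformly on bounded sets as $h\to0$. Fix $h$ so that
$$\langle G(V),V\rangle\le3\|V\|^2,\qquad\|G(V)\|\ge(\omega-1)\|V\|\qquad\text{when }\rho(V)\le1.\tag{10}$$

Apply Lemma 3.2 to these triples. There is an integer $R\ge1$ such that all zeros of the field satisfy $\rho(V)\le R$, whichever calibrated triples we add along the positive coordinate axes.

*Walls.* Let $T$ be a large integer. For each class $y$, choose $z^y\in\mathcal O$ with
$$T\le z^y_y-z^y_k\le T+\tfrac12\qquad(k\ne y).$$
Add, with weight one, every calibrated triple
$$(z^y,\lambda e_i,p(z^y)),\qquad y\le K,\quad i\le m,\quad \lambda\in\Big\{\frac1{2R},\frac2{2R},\dots,T\Big\}.$$
There are $O(T)$ walls. Let $B$ be their total field.

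For one wall, write $p=p(z^y)$ and $p'=p(z^y+\lambda Ve_i)$. Its contribution to $-\langle B(V),V\rangle$ is $u(p')D$, where
$$D=\langle p'-p,\lambda Ve_i\rangle=\sum_k(p'_k-p_k)\log\frac{p'_k}{p_k}.\tag{11}$$
Every summand is nonnegative. We need three estimates.

*First, the walls are negligible near zero.* If $\rho(V)\le1/2$, class $y$ leads by at least $T/2$ along the segment from $z^y$ to $z^y+\lambda Ve_i$. On this segment, $\|\Sigma\|_{\rm op}\le2Ke^{-T/2}$. Hence
$$\|B(V)\|\le O(T^3e^{-T/2})\,\|V\|.$$
For the same reason, the walls change $\mathcal L$ and $\mathcal H$ by $o(1)$ as $T\to\infty$. Invertibility and both instability properties persist for large $T$.

*Second, their force is controlled by its inward component.* For $k\ne y$, we have $p_k\le e^{-T}$. So either $p'_k<e^{-T/2}$ or $\log(p'_k/p_k)\ge T/2$. Also $(p'_y-p_y)_+\le Ke^{-T}$. By (11),
$$\|p'-p\|\le2\sum_k(p'_k-p_k)_+\le\frac{4D}T+4Ke^{-T/2}.$$
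Multiply by $u(p')\lambda$, use $\lambda\le T$, and sum over the walls. This gives $\|B(V)\|\le-4\langle B(V),V\rangle+O(T^2e^{-T/2})$. Use this bound when $\rho(V)>1/2$ and the first estimate otherwise. For large $T$,
$$\|B(V)\|\le-4\langle B(V),V\rangle+\|V\|\qquad\text{for all }V.\tag{12}$$

*Third, the walls dominate when $1\le\rho(V)\le R$.* Choose $i,k,y$ with $V_{ki}-V_{yi}=\rho(V)$. Choose a grid value $\lambda$ with $|\lambda\rho(V)-T|\le1/2$. At this wall, the scores of both $y$ and $k$ are within $3/2$ of the largest score. Therefore
$$p'_y,\ p'_k\ge c_0:=e^{-3/2}/K.$$
Such vectors $p'$ form a compact set containing no vertex of the simplex. Hence $u(p')\ge c_1>0$, independently of $T$ and $V$. Keeping only the $k$th term of (11), we obtain, for large $T$,
$$-\langle B(V),V\rangle\ge c_1(c_0-e^{-T})(T+\log c_0).$$
The right side tends to infinity, while $\langle G(V),V\rangle$ is bounded on this region independently of $T$. So $G+B$ has no zero there for large $T$.

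Every zero of $\Gamma=G+B$ must now satisfy $\rho(V)\le1$. At such a zero, (10) and (12) give
$$(\omega-1)\|V\|\le\|G(V)\|=\|B(V)\|\le12\|V\|^2+\|V\|\le(\omega-2)\|V\|.$$
Hence $V=0$. Finally, $G(0)=B(0)=0$, which completes the proof. ∎
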